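# Proportional Hard Labels for Latent Classes: Existence and the Sharp Cost of Removing Directional Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a calibrated probability vector is replaced by a hard label, a downstream regression estimates $\mathcal A\tau$ instead of the vector $\tau$ of latent-class effects. For the usual labels the operator $\mathcal A$ mixes contrasts, and can create a gap between two classes with equal effects. We ask whether the label can be chosen so that $\mathcal A=cI$ with $c>0$, and how large $c$ can be. Such labels exist exactly when the residual covariance of the score is nonsingular. They can have any prescribed positive class shares, and they can be deterministic when the score has a density. For labels that reproduce the class counts, we bound the best factor $c^*$ in terms of the smallest class share $s$ and the smallest squared canonical correlation $\lambda$ between score and class. Without controls, the largest possible value of $(1-c^*)/c^*$ is exactly $(2s)^{-1}(1-\lambda)/\lambda$. With controls the constant becomes $(2s)^{-3/2}$, which is asymptotically sharp as $s\to0$ for four or more classes. For discrete controls, a linear program that uses neither outcomes nor true classes attains $c^*$ in the limit. The ordinary Wald test of any zero contrast is then valid, and the ordinary interval is valid after division by one known number.

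**MSC2020 subject classifications:** Primary 62J05, 62H30; secondary 62B15, 62G20.

## 1 Introduction

Class probabilities are often turned into labels by one party and used by another. A data vendor imputes race from a surname, or a first-stage model assigns patients to subtypes, and later analysts enter the result in a regression as an ordinary categorical variable. Kurbucz (2026a) determines what those analysts estimate. If the score is conditionally calibrated and excluded from the outcome equation, their coefficient converges to $\mathcal A\tau$. Here $\tau$ is the vector of class effects, and the *coarsening operator* $\mathcal A$ depends only on the score, the controls and the labeling rule.

With two classes the operator is a number (Kurbucz, 2026b), so a zero effect remains zero. With three or more it is a matrix. Kurbucz (2026a) gives the covariance condition under which this matrix is a multiple of the identity, describes the condition as non-generic, and finds that it fails for every nontrivial coarsening examined. The labeling rule, however, is a choice. We therefore ask: can it be chosen so that

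$$
\mathcal A=cI,\qquad c>0, \tag{1}
$$

and how much of the signal can such a label retain?

We call labels satisfying (1) *proportional*. They preserve every sign, ranking and ratio of contrasts, simultaneously for all outcomes that obey the model. No other hard label preserves all rankings, and $c=1$ requires a perfect classifier (Proposition 2).

Our first result is that proportional labels exist under the rank condition that identifies $\tau$ from the score itself, and only then (Theorem 3). Their class shares can be prescribed at every value of the controls. Every factor below the best one is attained by an argmax rule with a linear correction.

The main result determines the cost. Let $c^*$ be the largest factor among labels that reproduce the class shares given the controls. Let $s$ be a lower bound on those shares, and let $\lambda$ be the smallest squared partial canonical correlation between score and class. Then

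$$
\frac{1-c^*}{c^*}\;\le\;\kappa\,\frac{1-\lambda}{\lambda},
\qquad
\kappa=\begin{cases}(2s)^{-1}&\text{without controls},\\[2pt](2s)^{-3/2}&\text{with arbitrary controls}.\end{cases} \tag{2}
$$

The first bound is attained for every $s$ and $\lambda$. The second constant is asymptotically best possible as $s\to0$ when there are at least four classes (Theorems 4 and 5). Neither constant involves the number of classes except through $s$. The cost can be severe: we give a design in which the argmax is correct for $99.9\%$ of units, yet no proportional label has $c>0.09$.

The last result concerns labels computed on the analysis sample. For discrete controls, one linear program gives labels whose sample operator is within $O(1/n)$ of $\hat cI$, with $\hat c\to c^*$. Unadjusted Wald tests are then valid. Under homoskedastic errors, their local power in every direction is that of a study observing the true classes of $(c^*)^2n$ units (Theorem 6).

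In the proxy-based disparity literature, Chen et al. (2019) analyze the bias of thresholded labels, and Xin et al. (2026) show how a confusion matrix mixes regression coefficients. Both take the label as given. The closest work on choosing it is Dong et al. (2025), who optimize accuracy while matching class counts, overall or by area. Matching counts does not give (1). For example, drawing each label from the score matches counts in expectation, but is proportional only when all canonical correlations coincide. The correction of Bolck et al. (2004) inverts a matrix of classification errors, which the downstream analyst must obtain and apply. A proportional label needs no correction for tests, rankings or ratios.

The idea of adding noise to make errors symmetric appears elsewhere. Liu and Wang (2021) flip training labels to balance their noise rates. Hirche (2024) defines the reverse Doeblin coefficient through the least noisy depolarizing channel into which a given channel can be degraded. With equal class shares and no controls, $1-c^*$ is the classical version of that coefficient, and (2) gives its exact worst case for given $\lambda$.

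The tools behind Theorem 3 are standard. They are the convexity of the set of confusion matrices (Narasimhan et al., 2015), duality for constrained classification (see Chzhen et al., 2025), and the elimination of randomization (Dvoretzky et al., 1951; Lindenstrauss, 1966). The rounding step in Theorem 6 is familiar from balanced sampling (Deville and Tillé, 2004). To our knowledge, the design problem (1), the sharp bounds (2) and the resulting inference are new.

Section 2 gives the model and Section 3 the existence theorem. Section 4 bounds the cost and shows that the bounds are sharp. Section 5 treats inference, and Section 6 discusses scope. Proofs are in the supplement.

## 2 Model and Assumptions

Each unit has an outcome $Y$, controls $X$, and an unobserved class $G\in\{1,\dots,K+1\}$, where $K\ge2$. Write $g=e_G$ for its indicator vector. The score $p$ lies in the probability simplex $\Delta\subset\mathbb R^{K+1}$. Set

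$$
r(X)=\mathbb E[p\mid X],\qquad a=p-r(X),\qquad M=\mathbb E[aa^\top].
$$

We keep all $K+1$ coordinates, so effects and contrasts lie in $H=\{v:\mathbf 1^\top v=0\}$. Let $\mathbb M$ be the $K^2$-dimensional space of matrices with zero row and column sums, with inner product $\langle W,C\rangle=\operatorname{tr}(W^\top C)$. Its elements are linear maps on $H$. The identity $I$, inverses, square roots and the order $\preceq$ all refer to $H$. Passing to contrasts against a reference class only conjugates these maps, and does not affect (1).

For $q\in\Delta$ put $V(q)=\operatorname{diag}(q)-qq^\top$. With $|\cdot|$ the Euclidean norm,

$$
v^\top V(q)v=\min_t\sum_kq_k(v_k-t)^2\ \ge\ \bigl(\min_kq_k\bigr)|v|^2,\qquad v\in H. \tag{3}
$$

The following assumptions, taken from Kurbucz (2026a), are in force unless stated otherwise.

**Assumption 1** (Structural conditional mean). $\mathbb E[Y\mid G,p,X]=\mu(X)+\tau^\top g$ for some function $\mu$ and some $\tau\in H$.

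**Assumption 2** (Conditional calibration). $\mathbb E[g\mid p,X]=p$.

**Assumption 3** (Non-degeneracy). $M$ is nonsingular on $H$.

**Assumption 4** (Moments). $\mathbb E[Y^4]<\infty$.

The first two give $\mathbb E[Y\mid p,X]=\mu(X)+\tau^\top p$. We call the law of $(p,X)$ the *design*. Every design is compatible with Assumptions 1, 2 and 4, since $G$ can be drawn from $p$.

**Definition 1.** A *labeling* is a measurable map $h=h(p,X)\in\Delta$. Its label $L$ is drawn from $h$ by independent randomization, and $\ell=e_L$. The labeling is *deterministic* if $h$ is almost surely a vertex of $\Delta$. Its *shares* are $\pi(X)=\mathbb E[h\mid X]$, whose coordinates we always require to be positive almost surely. It is *count-preserving* if $\pi=r$.

The analyst regresses $Y$ on $\ell$ after partialling out $X$. Since $\ell\ell^\top=\operatorname{diag}(\ell)$, the residual $\ell-\pi(X)$ has covariance $\mathbb E[V(\pi(X))]$. Its covariance with $Y$ is $\mathbb E[(h-\pi)(\mu+\tau^\top p)]=\mathbb E[ha^\top]\tau$. The population coefficient is therefore $\mathcal A_h\tau$, where

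$$
\mathcal A_h=D_\pi^{-1}C_h,\qquad D_\pi=\mathbb E[V(\pi(X))],\qquad C_h=\mathbb E[ha^\top]. \tag{4}
$$

This is the operator of Kurbucz (2026a, Theorem 7), written for a possibly randomized hard label. By (3), $D_\pi$ is nonsingular. It depends on $h$ only through the shares, so once these are fixed the operator is linear in $h$. We call $h$ *proportional with factor $c$* if $\mathcal A_h=cI$ and $c>0$.

**Proposition 2** (What a hard label can preserve). *Let $h$ be a labeling.*

*(a) If $\mathcal A_h=I$, then $p=\ell$ almost surely.*

*(b) If $\mathcal A_h$ is not a multiple of $I$, there are $\tau\in H$ and classes $j,k$ with $\tau_j=\tau_k$ but $(\mathcal A_h\tau)_j\ne(\mathcal A_h\tau)_k$. Hence $\mathcal A_h\tau$ ranks the classes as $\tau$ does, ties included, for every $\tau$ if and only if $h$ is proportional.*

In the situation of part (b), the usual test rejects a true hypothesis of no disparity with probability tending to one.

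## 3 Existence and Form of Proportional Labels

Fix shares $\pi$, let $\mathcal H_\pi$ be the set of labelings with these shares, and define

$$
T(W)=\sup_{h\in\mathcal H_\pi}\mathbb E[h^\top Wa],\qquad W\in\mathbb M .
$$

This is the value of an assignment problem in which giving label $j$ to a unit pays $(Wa)_j$.

**Theorem 3** (Existence).

*(a) The factors of the proportional labelings in $\mathcal H_\pi$ form the interval $(0,c_\pi]$, where*

$$
c_\pi=\min\{T(W):W\in\mathbb M,\ \langle W,D_\pi\rangle=1\}>0. \tag{5}
$$

*If Assumption 3 fails, no labeling is proportional.*

*(b) If the law of $p$ given $X$ has a density on $\Delta$ almost surely, every factor in $(0,c_\pi]$ is attained by a deterministic labeling in $\mathcal H_\pi$.*

*(c) Every factor in $(0,c_\pi)$ is attained in $\mathcal H_\pi$ by a rule*

$$
L=\arg\max_j\{\xi_j+(Wp)_j+b_j(X)\} \tag{6}
$$

*with a constant matrix $W$. Under the condition of (b) one may take $\xi_j=\sqrt{p_j}$. For any design one may take the $\xi_j$ to be independent uniform draws on $[0,1]$.*

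With $\xi_j=\sqrt{p_j}$, $W=0$ and $b=0$, rule (6) is the ordinary argmax. The intercepts $b_j(X)$ set the class shares, and the $K^2$ free entries of $W$ set the operator. The proof obtains both by convex minimization.

Proportionality is thus exceptional for a rule fixed in advance, but always available to a rule adapted to the design. The adaptation uses only the law of $(p,X)$.

## 4 The Cost of Proportionality

We now consider count-preserving labelings, and suppose that $r_k(X)\ge s>0$ almost surely for every $k$. Necessarily $s\le1/(K+1)$. Write $c^*=c_r$ and

$$
\Gamma=D_r=\mathbb E[\operatorname{Cov}(g\mid X)],\qquad
\lambda=\min_{v\in H\setminus\{0\}}\frac{v^\top Mv}{v^\top\Gamma v}.
$$

Since $\Gamma-M=\mathbb E[V(p)]\succeq0$, we have $0<\lambda\le1$. The labeling $h=p$ has operator $\Gamma^{-1}M$. Its eigenvalues are the squared partial canonical correlations between $p$ and $g$, and $\lambda$ is the smallest.

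Let $\lambda_0$ be the largest number such that $\operatorname{Cov}(p\mid X)\succeq\lambda_0V(r(X))$ almost surely. Then $\lambda_0\le\lambda$, with equality when there are no controls.

### 4.1 Bounds on the best factor

**Theorem 4** (Cost of proportionality).

*(a) $c^*\le\sqrt\lambda$.*

*(b) With arbitrary controls,*

$$
\frac{1-c^*}{c^*}\le\frac1{(2s)^{3/2}}\,\frac{1-\lambda}\lambda .
$$

*(c) If $\lambda_0>0$,*

$$
\frac{1-c^*}{c^*}\le\frac1{2s}\,\frac{1-\lambda_0}{\lambda_0}.
$$

*(d) If $p$ has a log-concave density on $\Delta$ given $X$, almost surely, then $c^*\ge\tfrac18\sqrt{s\lambda_0}$.*

The bounds in (b) and (c) are delivered, respectively, by the explicit labelings

$$
h=r(X)+c\,\Gamma M^{-1}a
\qquad\text{and}\qquad
h=r(X)+c\,V(r(X))\operatorname{Cov}(p\mid X)^{-1}a. \tag{7}
$$

Both satisfy $C_h=c\Gamma$. The proof finds how large $c$ can be while they are guaranteed to remain probability vectors.

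For weak scores and fixed $s$, these guarantees are linear in the squared correlation, whereas the ceiling in (a) is its square root. Part (d) shows that, without controls, log-concave scores reach the order of the ceiling.

*Remark 1 (Randomized response).* The second labeling in (7) has $\mathbb E[\ell g^\top\mid X]=cV(r)+rr^\top$, so

$$
\mathbb P(L=j\mid G=k,X)=c\,\mathbf 1\{j=k\}+(1-c)\,r_j(X).
$$

This is a randomized response in the style of Warner (1965): report the true class with probability $c$, and otherwise draw from the local class shares. Here it is produced without seeing the true class. This labeling remains proportional, with the same factor, in every subpopulation defined by $X$.

### 4.2 The bounds are sharp

**Theorem 5** (Sharpness). *Let $0<s\le1/(K+1)$. All designs below have smallest class share $s$.*

*(a) For each $\lambda\in(0,1)$ there is a design without controls for which $c^*=\sqrt\lambda$.*

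*(b) For each $\lambda\in(0,1)$ there is a design without controls for which*

$$
\frac{1-c^*}{c^*}=\frac1{2s}\,\frac{1-\lambda}\lambda .
$$

*In this design every proportional labeling, whatever its shares, has $c\le s(1+\lambda)/(1-\lambda)$.*

*(c) Let $K\ge3$. Over designs in which $X$ takes three values,*

$$
\sup\ \frac{(1-c^*)/c^*}{(1-\lambda)/\lambda}\ \ge\ \frac{(1-Ks)\sqrt{1-(K-1)s}}{(2s)^{3/2}} .
$$

*For fixed $K$, the best constant in Theorem 4(b) is therefore $(1+O(s))(2s)^{-3/2}$.*

In the design of part (b), classes 1 and 2 each have share $s$. Some members of class 2 cannot be told apart from class 1, and every other class is recognized perfectly. At $\lambda=0.8$ the argmax replaces $\tau_1$ by $0.9\tau_1+0.1\tau_2$ and leaves the other effects unchanged, whatever the value of $s$. Table 1 shows the cost of removing this fixed distortion.

**Table 1.** The design of Theorem 5(b) with three classes and $\lambda=0.8$. Entries are computed from closed forms.

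| Smallest share $s$ | Argmax error rate | Best factor $c^*$ |
|---|---|---|
| $1/3$ | $3.70\%$ | $0.727$ |
| $0.10$ | $1.11\%$ | $0.444$ |
| $0.01$ | $0.11\%$ | $0.074$ |

The cost grows as the classifier becomes more accurate overall. A proportional label must give class 2 the same concentration under all labels other than its own, and that concentration cannot exceed its population share. In this design, any label that is rich in class 1 necessarily contains many members of class 2. Label 1 must therefore be heavily diluted.

Part (c) has a different cause. One contrast is informed only by a small stratum, and a class that is common elsewhere is rare there. The few labels of that class in the stratum must supply a covariance whose size is set by the whole population. This accounts for the additional factor $(2s)^{-1/2}$.

## 5 Sample Labels and the Validity of Downstream Inference

The rules above depend on the unknown design. An estimated rule with an operator error of order $n^{-1/2}$ could leave a bias as large as the standard error. We avoid this by imposing proportionality on the sample itself.

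Suppose the data are i.i.d. and $X$ takes $S$ values, each with positive probability, as when the controls are precinct indicators. Assume that $r_k(x)>0$ for all $k$ and $x$, and that $\operatorname{Var}(Y\mid p,X)$ is bounded away from zero. Let $\hat r(x)$ be the mean score in stratum $x$, and put $\hat a_i=p_i-\hat r(X_i)$ and $\widehat\Gamma=n^{-1}\sum_iV(\hat r(X_i))$. The producer of the labels solves the linear program

$$
\hat c=\max\Bigl\{c:\ h_1,\dots,h_n\in\Delta,\quad
\sum_{i:X_i=x}(h_i-p_i)=0\ \text{ for all }x,\quad
\frac1n\sum_ih_i\hat a_i^\top=c\,\widehat\Gamma\Bigr\}. \tag{8}
$$

The producer then takes a vertex of the set of optimal $(h_i)$ and releases $L_i=\arg\max_jh_{ij}$. Choices and ties are resolved by a fixed rule that does not use the outcomes.

The analyst runs least squares with stratum fixed effects. With $\tilde\ell_i$ denoting $\ell_i$ minus its stratum mean, write

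$$
\widehat D=\frac1n\sum_i\tilde\ell_i\tilde\ell_i^\top,\qquad
\hat\beta=\widehat D^{-1}\frac1n\sum_i\tilde\ell_iY_i,\qquad
\widehat{\mathcal A}=\widehat D^{-1}\frac1n\sum_i\tilde\ell_ip_i^\top .
$$

For a contrast $v\in H\setminus\{0\}$, the usual sandwich standard error is given by $\mathrm{se}_v^2=n^{-2}\sum_i(v^\top\widehat D^{-1}\tilde\ell_i)^2\hat u_i^2$, where the $\hat u_i$ are the regression residuals.

**Theorem 6** (Inference from proportional labels).

*(a) At most $K(S+K)$ of the $h_i$ are changed by rounding. Almost surely, $\hat c\to c^*$ and $\widehat{\mathcal A}=\hat cI+O(1/n)$.*

*(b) For every $\tau$ and every contrast $v$,*

$$
\liminf_{n\to\infty}\ \mathbb P\bigl(|v^\top\hat\beta-\hat c\,v^\top\tau|\le z_{1-\alpha/2}\,\mathrm{se}_v\bigr)\ \ge\ 1-\alpha .
$$

*(c) Let $Y=\mu(X)+n^{-1/2}\tau_0^\top g+\varepsilon$, where $\varepsilon$ is independent of $(G,p,X)$ and has mean zero, variance $\sigma^2>0$ and a finite fourth moment. Then*

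$$
\frac{v^\top\hat\beta}{\mathrm{se}_v}\ \xrightarrow{d}\ \mathcal N(c^*\gamma,1),\qquad
\gamma=\frac{v^\top\tau_0}{\sigma\sqrt{v^\top\Gamma^{-1}v}} .
$$

*The same statistic computed from the true classes converges to $\mathcal N(\gamma,1)$.*

When $v^\top\tau=0$, the factor $\hat c$ drops out of part (b). An analyst who treats the labels as the true classes therefore obtains an asymptotically valid test of each such hypothesis, whatever the other effects are. A hypothesized ratio of two contrasts has this form, so confidence sets for ratios obtained by test inversion need no correction either.

For a contrast itself, it suffices to divide the reported interval by $\hat c$. The interval can be conservative, because the sandwich counts variation in the score that (8) has already balanced.

## 6 Discussion

Directional distortion can always be removed from a hard label when the score has full residual rank. The price is a common shrinkage, and its worst case is governed by the weakest direction of the score together with the smallest class.

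### Scope and operating conditions

(i) An analyst who has the probability vector can regress on it directly. Proportional labels are meant for settings in which a categorical variable will be released or used.

(ii) The constructions use only the design, but their interpretation needs Assumptions 1 and 2. They do not repair miscalibration or a direct channel from the score to the outcome.

(iii) Proportionality is relative to the controls, which the producer of the labels must know.

(iv) The value $\hat c$ should be inspected before the labels are released. If it is small, Theorem 6 shows that the limitation lies in the design: in the limit, no count-preserving proportional labeling does better.

Three questions remain open. The designs in Theorem 5(c) have $\lambda\to0$, and we have not found the exact worst case with controls at a fixed $\lambda$. That construction also requires four classes. Finally, Theorems 3 and 4 allow arbitrary controls, but Theorem 6 covers only finitely many strata.

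---

# Supplement

We write $r$ and $\pi$ for $r(X)$ and $\pi(X)$, and use throughout the identity $\langle W,C_h\rangle=\mathbb E[h^\top Wa]$.

## S1 Proof of Proposition 2 (what a hard label can preserve)

(a) Let $(p',L')$ be a conditionally independent copy of $(p,L)$ given $X$. Then $2D_\pi=\mathbb E[(\ell-\ell')(\ell-\ell')^\top]$ and $2C_h=\mathbb E[(\ell-\ell')(p-p')^\top]$. Taking traces,

$$
2\operatorname{tr}(D_\pi-C_h)=\mathbb E\bigl[\mathbf 1\{L\ne L'\}(2-p_L-p'_{L'}+p_{L'}+p'_L)\bigr]
\ \ge\ \mathbb E[(1-\pi_L)(1-p_L)].
$$

If $\mathcal A_h=I$, the left side is zero. Positive shares give $\pi_L<1$, so $p_L=1$ almost surely.

(b) Suppose $\mathcal A_h$ preserves all ties. For $j\neq k$, the functional $\tau\mapsto(e_j-e_k)^\top\mathcal A_h\tau$ on $H$ vanishes wherever $(e_j-e_k)^\top\tau$ does. Hence $\mathcal A_h^\top(e_j-e_k)=c_{jk}(e_j-e_k)$ for some numbers $c_{jk}=c_{kj}$. For distinct $j,k,l$, adding three such equations gives

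$$
c_{jk}(e_j-e_k)+c_{kl}(e_k-e_l)+c_{lj}(e_l-e_j)=0,
$$

so $c_{jk}=c_{kl}=c_{lj}$. All the $c_{jk}$ thus equal one number $c$, and $\mathcal A_h=cI$. This operator preserves strict rankings exactly when $c>0$. $\square$

## S2 Proof of Theorem 3 (existence)

(a) The set $\mathcal H_\pi$ is convex, closed and bounded in $L^2$, hence weakly compact. The map $h\mapsto C_h$ is linear and continuous. Its image $\mathcal C\subset\mathbb M$ is therefore compact and convex, with support function $T$.

Let $W\ne0$ and $\underline\pi=\min_k\pi_k$. Since $Wa$ is bounded, lies in $H$ and has conditional mean zero, $h=\pi+\epsilon\underline\pi\,Wa$ belongs to $\mathcal H_\pi$ for small $\epsilon>0$. Thus

$$
T(W)\ge\epsilon\,\mathbb E[\underline\pi\,|Wa|^2]>0,
$$

because $\underline\pi>0$ and $\mathbb E|Wa|^2=\operatorname{tr}(WMW^\top)>0$. So $0$ is an interior point of $\mathcal C$, and $T$ is bounded away from zero on the unit sphere.

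A factor $c>0$ is attainable if and only if $cD_\pi\in\mathcal C$, that is, $c\langle W,D_\pi\rangle\le T(W)$ for every $W$. This gives (5). The minimum is attained because $T$ is continuous and coercive.

If instead $Mv=0$ for some nonzero $v\in H$, then $v^\top a=0$ almost surely. Hence $\mathcal A_hv=0$ for every labeling.

(b) The set $\{h\in\mathcal H_\pi:C_h=cD_\pi\}$ is nonempty, convex and weakly compact. By the Krein–Milman theorem it has an extreme point $h$. Suppose $h$ is not deterministic. Then for some $j\ne k$ and $\epsilon>0$, the event $B=\{h_j\ge\epsilon,\ h_k\ge\epsilon\}$ has positive probability. For a polynomial $q$ define

$$
\phi_q=\mathbf 1_B\Bigl(q(p_1)-\frac{\mathbb E[q(p_1)\mathbf 1_B\mid X]}{\mathbb P(B\mid X)}\Bigr),
$$

with $0/0=0$, where $p_1$ is the first coordinate of $p$. This function is bounded, linear in $q$, and satisfies $\mathbb E[\phi_q\mid X]=0$. If $q$ is not constant, then $q(p_1)$ has no atoms given $X$, so $\phi_q\ne0$ almost surely on $B$.

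The polynomials of degree at most $K+1$ without constant term form a space of dimension $K+1$. The condition $\mathbb E[\phi_qa]=0$ imposes $K$ linear equations, so it has a nonzero solution in that space. For small $t>0$, the two labelings $h\pm t\phi_q(e_j-e_k)$ have the same shares and the same matrix $C_h$ as $h$. This contradicts extremality.

(c) For $W\in\mathbb M$ and $b\in\mathbb R^{K+1}$ put

$$
\psi_x(W,b)=\mathbb E\bigl[\max_j\{\xi_j+(Wa)_j+b_j\}\bigm|X=x\bigr]-\pi(x)^\top b .
$$

For every $(W,b)$, ties in the maximum have conditional probability zero. For uniform $\xi$ this is immediate. For $\xi_j=\sqrt{p_j}$, a tie is a zero of $\sqrt{p_j}-\sqrt{p_k}$ plus an affine function. That function is real-analytic and not identically zero on the open simplex, so its zero set is Lebesgue-null.

It follows by dominated convergence that the convex function $\psi_x$ is differentiable. With $\ell$ the indicator of the maximizing class,

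$$
\nabla_W\psi_x=\mathbb E[\ell a^\top\mid X=x],\qquad
\nabla_b\psi_x=\mathbb E[\ell\mid X=x]-\pi(x).
$$

Adding a constant to all the $b_j$ leaves $\psi_x$ unchanged. When $\max_jb_j=0$,

$$
\psi_x(W,b)\ge\underline\pi(x)\|b\|_\infty-\mathbb E[\|Wa\|_\infty\mid X=x].
$$

So $f_x(W)=\min_b\psi_x(W,b)$ is attained, and at a minimizer the rule has shares $\pi(x)$. Because $\psi_x$ is measurable in $x$ and continuous in $b$, a minimizer can be chosen measurably in $x$ (Rockafellar and Wets, 1998, Theorem 14.37). Call the resulting labeling $h^W\in\mathcal H_\pi$.

The function $f_x$ is convex. At each $W$ it is touched from above by the differentiable function $\psi_x(\cdot,b)$, where $b$ is a minimizer at $W$. It is therefore differentiable there, with the same gradient. These gradients are uniformly bounded and $0\le f_x(0)\le1$. Hence $F(W)=\mathbb E f_X(W)$ is finite and differentiable, with $\nabla F(W)=C_{h^W}$.

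For any $h\in\mathcal H_\pi$, the maximum in $\psi_X$ is at least $h^\top(Wa+b)$. This gives $\psi_X(W,b)\ge\mathbb E[h^\top Wa\mid X]$, and so $F\ge T$. By (a), for $0<c<c_\pi$,

$$
F(W)-c\langle W,D_\pi\rangle\ \ge\ (1-c/c_\pi)\,T(W).
$$

The left side is thus coercive and has a minimizer, at which $C_{h^W}=cD_\pi$. Absorbing $-Wr(X)$ into $b(X)$ gives (6). $\square$

## S3 Proof of Theorem 4 (cost of proportionality)

Parts (b) and (c) rest on one inequality.

**Lemma S1.** *Let $P,Q\in\mathbb M$ be symmetric and positive definite on $H$, with $Q\preceq P\preceq(1+\theta)Q$. Let $p,r\in\Delta$, $a=p-r$ and $c\ge0$. Then for every $j$,*

$$
(r+cPQ^{-1}a)_j\ \ge\ (1-c)r_j-\frac{c\theta}2\Bigl\{r_j+\sqrt{P_{jj}\;a^\top P^{-1}a}\Bigr\}.
$$

*Proof.* Put $N=P^{1/2}Q^{-1}P^{1/2}-(1+\theta/2)I$. Its eigenvalues lie in $[-\theta/2,\theta/2]$. The vectors $y=P^{1/2}e_j$ and $z=P^{-1/2}a$ lie in $H$ and satisfy $|y|^2=P_{jj}$, $|z|^2=a^\top P^{-1}a$ and $y^\top z=a_j\ge-r_j$. Therefore

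$$
(PQ^{-1}a)_j=(1+\theta/2)\,y^\top z+y^\top Nz\ \ge\ -(1+\theta/2)\,r_j-\tfrac\theta2|y||z| .
$$

Multiply by $c$ and add $r_j$. $\square$

(a) Let $h$ be count-preserving with $C_h=c\Gamma$. By Cauchy–Schwarz,

$$
c\,v^\top\Gamma v=\mathbb E[v^\top(\ell-r)\;v^\top a]\le\sqrt{v^\top\Gamma v\;v^\top Mv}.
$$

Take $v$ attaining the minimum that defines $\lambda$.

(b) The coordinates of $h=r+c\Gamma M^{-1}a$ sum to one. Also $\mathbb E[h\mid X]=r$ and $\mathbb E[ha^\top]=c\Gamma$. It remains to check nonnegativity. We apply Lemma S1 with $P=\Gamma$, $Q=M$ and $\theta=(1-\lambda)/\lambda$.

We have $\Gamma_{jj}=\mathbb E[r_j(1-r_j)]\le1/4$, and $\Gamma\succeq sI$ by (3). The positive and negative parts of $a$ each have total mass

$$
1-\sum_k\min(p_k,r_k)\le1-\sum_kp_kr_k\le1-s,
$$

so $|a|^2\le2(1-s)^2$. Hence

$$
\sqrt{\Gamma_{jj}\,a^\top\Gamma^{-1}a}\le\frac{1-s}{\sqrt{2s}}\le r_j\,\frac{1-s}{s\sqrt{2s}} .
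$$

The lemma gives $h_j\ge r_j(1-c-c\theta\kappa)$ with

$$
\kappa=\tfrac12+(1-s)(2s)^{-3/2}\le(2s)^{-3/2},
$$

where the last step uses $s(2s)^{-3/2}=\tfrac12(2s)^{-1/2}\ge\tfrac12$. So $h$ is a labeling when $(1-c)/c=(2s)^{-3/2}\theta$, and $c^*$ is at least this value of $c$.

(c) Use the second rule in (7), which has $\mathbb E[h\mid X]=r$ and $\mathbb E[ha^\top\mid X]=cV(r)$. Apply the lemma with $P=V(r)$, $Q=\operatorname{Cov}(p\mid X)$ and $\theta=(1-\lambda_0)/\lambda_0$. Here $Q\preceq P$ because $P-Q=\mathbb E[V(p)\mid X]$.

Since $V(r)$ maps the vector $(a_k/r_k)_k$ to $a$,

$$
a^\top P^{-1}a=\sum_k\frac{a_k^2}{r_k}=\sum_k\frac{p_k^2}{r_k}-1\le\frac{1-s}s .
$$

Also $P_{jj}=r_j(1-r_j)\le r_j^2(1-s)/s$. The term in braces in the lemma is therefore at most $r_j/s$, and $h_j\ge r_j\{1-c-c\theta/(2s)\}$. Take $(1-c)/c=\theta/(2s)$.

(d) Linear images of log-concave laws are log-concave. A log-concave density on the line with standard deviation $\sigma$ is bounded by $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). A variable $Z$ with such a density satisfies, for every $m$,

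$$
\mathbb E|Z-m|\ge\int_0^{\sigma/2}(1-2y/\sigma)\,dy=\sigma/4 .
$$

Fix $W\in\mathbb M$ and condition on $X$. Put $w_j=W^\top(e_j-r)\in H$, and let $m_j$ be the conditional median of $w_j^\top a$. Define $\phi_j=\tfrac12\operatorname{sgn}(w_j^\top a-m_j)$, which is zero if $w_j=0$. Then $\mathbb E[\phi\mid X]=0$. The vector $h=r+V(r)\phi$ has coordinates $r_j(1+\phi_j-r^\top\phi)\ge0$, so it is a count-preserving labeling. Since $(V(r)Wa)_j=r_jw_j^\top a$,

$$
\mathbb E[h^\top Wa\mid X]=\frac12\sum_jr_j\,\mathbb E\bigl[|w_j^\top a-m_j|\bigm|X\bigr]
\ \ge\ \frac{\sqrt{\lambda_0}}8\sum_jr_j\sqrt{w_j^\top V(r)w_j}.
$$

On the other hand, $\sum_jV(r)e_j=0$ and $V(r)_{jj}\le r_j\le r_j^2/s$. By Cauchy–Schwarz,

$$
\langle W,V(r)\rangle=\sum_jw_j^\top V(r)e_j\ \le\ \frac1{\sqrt s}\sum_jr_j\sqrt{w_j^\top V(r)w_j}.
$$

Combining the two displays and averaging over $X$ gives $T(W)\ge\tfrac18\sqrt{s\lambda_0}\,\langle W,\Gamma\rangle$. The claim follows from (5). $\square$

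## S4 Proof of Theorem 5 (sharpness)

In (a) and (b) there are no controls. We take $r_1=r_2=s$ and $r_k=(1-2s)/(K-1)\ge s$ for $k\ge3$. Throughout, $d=e_1-e_2$.

(a) Draw a class $Z$ from $r$ and set $p=\sqrt\lambda\,e_Z+(1-\sqrt\lambda)r$. Then $M=\lambda\Gamma$. The label $L=Z$ is a function of $p$, is count-preserving, and has $C_h=\sqrt\lambda\,\Gamma$. Theorem 4(a) gives equality.

(b) Let

$$
p=\begin{cases}
\frac{1+\lambda}2e_1+\frac{1-\lambda}2e_2&\text{with probability }2s/(1+\lambda),\\[2pt]
e_2&\text{with probability }2s\lambda/(1+\lambda),\\[2pt]
e_k&\text{with probability }r_k,\quad k\ge3.
\end{cases}
$$

Then $\mathbb Ep=r$ and $\Gamma-M=\mathbb E[V(p)]=\tfrac12s(1-\lambda)dd^\top$. Since $\Gamma d=sd$, the operator $\Gamma^{-1}M$ has eigenvalue $\lambda$ on $d$ and is the identity on $d^\perp\cap H$. The design thus has the stated value of $\lambda$. Its argmax error rate, used in Table 1, is $s(1-\lambda)/(1+\lambda)$.

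Every value of the score satisfies

$$
(1+\lambda)p_2\ge(1-\lambda)p_1 . \tag{S.1}
$$

A proportional labeling with shares $\pi$ and factor $c$ has $\mathbb E[\ell p^\top]=cV(\pi)+\pi r^\top$. Equivalently,

$$
\mathbb E[p\mid L=j]=r+c(e_j-\pi)\qquad\text{for every }j .
$$

Averaging (S.1) over the event $\{L=1\}$ gives

$$
(1+\lambda)(s-c\pi_2)\ \ge\ (1-\lambda)(c+s-c\pi_1). \tag{S.2}
$$

For $\pi=r$ this reads $2s\lambda(1-c)\ge(1-\lambda)c$. That is the reverse of the inequality in Theorem 4(c), so equality holds at $c^*$. For general shares, $s-c\pi_1=\mathbb E[p_1\mid L=2]\ge0$, and (S.2) yields $(1+\lambda)s\ge(1-\lambda)c$.

(c) Put

$$
t=\frac{1-(K-1)s}2,\qquad \omega=1-Ks,\qquad f=e_3-e_4,\qquad v=f-\sqrt{s/t}\;d .
$$

Both $t$ and $\omega$ are at least $s$. For small $\epsilon>0$ define three strata.

- Stratum 0 has probability $1-\epsilon-\epsilon^2$. The score is constant and equal to $r^0=(t,t,s,\dots,s)$.
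- Stratum 1 has probability $\epsilon^2$. Its mean score $r^1$ has fourth coordinate $\omega$ and all other coordinates $s$. The score is $r^1+\zeta f$, where $\zeta\in\{-s,\omega\}$ has mean zero and hence variance $s\omega$. Both values of the score lie in $\Delta$.
- Stratum 2 has probability $\epsilon$. Its mean score is the barycenter of $\Delta$, and $a$ is uniform on a small fixed ball about the origin in $v^\perp\cap H$. Its covariance $M_2$ has kernel $\mathbb Rv$ in $H$.

All class shares are at least $s$. We have $M=\epsilon M_2+\epsilon^2s\omega ff^\top$, which is nonsingular because $f^\top v=2$. As $\epsilon\to0$, $\Gamma\to\Gamma_0=V(r^0)$. From $\Gamma_0d=td$ and $\Gamma_0f=sf$ we obtain

$$
v^\top\Gamma_0v=4s,\qquad e_1^\top\Gamma_0v=-\sqrt{st}.
$$

*The value of $\lambda$.* The Rayleigh quotient at $v$ gives $\lambda\le(\omega+o(1))\epsilon^2$. Let $w_\epsilon$ attain the minimum, normalized by $w_\epsilon^\top\Gamma w_\epsilon=1$. These vectors are bounded, and $w_\epsilon^\top M_2w_\epsilon\le\lambda/\epsilon\to0$. Their only possible limit points are therefore $\pm v/(2\sqrt s)$. Hence

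$$
\lambda/\epsilon^2\ge s\omega(f^\top w_\epsilon)^2\to\omega,
$$

and $\lambda=(\omega+o(1))\epsilon^2$.

*The value of $c^*$.* The variable $v^\top a$ equals $2\zeta$ in stratum 1 and zero elsewhere. An optimal count-preserving labeling has $\mathbb E[h_1\mid X=1]=s$, and $\zeta\ge-s$. Therefore

$$
c^*\,e_1^\top\Gamma v=\mathbb E[h_1\,v^\top a]=2\epsilon^2\,\mathbb E[h_1\zeta\mid X=1]\ \ge\ -2\epsilon^2s^2 .
$$

Since $e_1^\top\Gamma v\to-\sqrt{st}$, this gives $c^*\le(2s^2/\sqrt{st}+o(1))\epsilon^2$.

Both $c^*$ and $\lambda$ tend to zero, so

$$
\liminf_{\epsilon\to0}\frac{(1-c^*)/c^*}{(1-\lambda)/\lambda}
=\liminf_{\epsilon\to0}\frac\lambda{c^*}
\ \ge\ \frac{\omega\sqrt{st}}{2s^2}=\frac{\omega\sqrt{2t}}{(2s)^{3/2}},
$$

which is the stated bound. $\square$

## S5 Proof of Theorem 6 (inference from proportional labels)

Almost surely $\widehat\Gamma\to\Gamma$, so we may suppose that $\widehat\Gamma$ is nonsingular. Program (8) is then bounded. It is feasible because $h_i=\hat r(X_i)$ and $c=0$ satisfy the constraints.

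(a) *Convergence of $\hat c$.* For a law $\nu$ on $\Delta$, let $\mathcal C(\nu)$ be the set of matrices $\operatorname{Cov}(\ell,p)$ over all joint laws with $p\sim\nu$, $\ell$ a vertex of $\Delta$, and $\mathbb E\ell=\mathbb Ep$. For $\pi=r$, the set $\mathcal C$ of Section S2 equals $\sum_x\mathbb P(X=x)\,\mathcal C(\nu_x)$, where $\nu_x$ is the law of $p$ in stratum $x$. The matrices $n^{-1}\sum_ih_i\hat a_i^\top$ allowed by the count constraints in (8) form the corresponding set for the empirical design. Denote its support function by $\widehat T$.

Suppose $\nu$ and $\nu'$ are at Wasserstein distance $\delta$ for the cost $\|\cdot\|_1$. Take any $(p,\ell)$ as above. Adjoin $p'\sim\nu'$ with $\mathbb E\|p-p'\|_1=\delta$. By maximal coupling, also adjoin a vertex-valued $\ell'$ with $\mathbb E\ell'=\mathbb Ep'$ and

$$
\mathbb E\|\ell-\ell'\|_1=\|\mathbb Ep-\mathbb Ep'\|_1\le\delta .
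$$

All these variables are bounded, so the two covariance matrices differ by $O(\delta)$. By symmetry, $\mathcal C(\nu)$ and $\mathcal C(\nu')$ are at Hausdorff distance $O(\delta)$.

Empirical laws on a compact set converge almost surely in Wasserstein distance, and the stratum frequencies converge. Hence $\widehat T\to T$ uniformly on the unit sphere of $\mathbb M$, where $T$ is bounded away from zero. By (5),

$$
\frac1{\hat c}=\max_{|W|=1}\frac{\langle W,\widehat\Gamma\rangle}{\widehat T(W)}\ \longrightarrow\ \max_{|W|=1}\frac{\langle W,\Gamma\rangle}{T(W)}=\frac1{c^*}.
$$

*Rounding.* With $c=\hat c$ fixed, the optimal $(h_{ij})$ are the nonnegative solutions of a linear system of rank at most $n+SK+K^2$. Indeed, $n$ equations make each $h_i$ sum to one. Given these, each count constraint lies in $H$ and the last constraint lies in $\mathbb M$.

A vertex therefore has at most $n+K(S+K)$ positive entries. Each unit has at least one, so at most $K(S+K)$ units have more than one. Only these are changed by rounding.

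Consequently the stratum means $\bar\ell(x)$ of the labels equal $\hat r(x)+O(1/n)$, and

$$
\widehat D=\frac1n\sum_iV(\bar\ell(X_i))=\widehat\Gamma+O(1/n),\qquad
\frac1n\sum_i\tilde\ell_ip_i^\top=\frac1n\sum_i\ell_i\hat a_i^\top=\hat c\,\widehat\Gamma+O(1/n).
$$

Thus $\widehat{\mathcal A}=\hat cI+O(1/n)$.

(b) Condition on the sequence $\mathcal F=(p_i,X_i)_{i\ge1}$, which determines the labels. The errors $u_i=Y_i-\mu(X_i)-\tau^\top p_i$ are conditionally independent with mean zero. Their variances $\sigma_i^2$ are bounded away from zero. By Assumption 4 and the strong law, $n^{-1}\sum_i\mathbb E[u_i^4\mid\mathcal F]$ is almost surely bounded. All limits below hold conditionally, for almost every $\mathcal F$.

The weights $w_i=v^\top\widehat D^{-1}\tilde\ell_i$ are uniformly bounded for large $n$. They sum to zero within each stratum, and

$$
\frac1n\sum_iw_i^2=v^\top\widehat D^{-1}v\to v^\top\Gamma^{-1}v>0 .
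$$

By (a),

$$
\sqrt n\,(v^\top\hat\beta-\hat c\,v^\top\tau)=\frac1{\sqrt n}\sum_iw_iu_i+O(n^{-1/2}). \tag{S.3}
$$

The leading term has variance $\Omega_n=n^{-1}\sum_iw_i^2\sigma_i^2$, which is bounded and bounded away from zero. Lyapunov's condition holds by the fourth-moment bound. So (S.3), divided by $\sqrt{\Omega_n}$, converges in law to $\mathcal N(0,1)$. In particular, $\hat\beta-\hat c\tau=o_P(1)$.

Put $\delta_i=\tau^\top(\hat a_i-\hat c\,\tilde\ell_i)$, which is bounded and determined by $\mathcal F$. With $\bar u(x)$ the stratum mean of the errors, the residuals are

$$
\hat u_i=u_i+\delta_i-\bar u(X_i)-(\hat\beta-\hat c\tau)^\top\tilde\ell_i .
$$

The last two terms are $o_P(1)$ uniformly in $i$. By Chebyshev's inequality, $n^{-1}\sum_iw_i^2(u_i^2-\sigma_i^2)$ and $n^{-1}\sum_iw_i^2\delta_iu_i$ are also $o_P(1)$. Hence

$$
n\,\mathrm{se}_v^2=\Omega_n+\frac1n\sum_iw_i^2\delta_i^2+o_P(1)\ \ge\ \Omega_n+o_P(1). \tag{S.4}
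$$

The conditional coverage therefore has lower limit at least $1-\alpha$. Fatou's lemma removes the conditioning.

(c) Now $\tau=\tau_0/\sqrt n$ and $u_i=\varepsilon_i+n^{-1/2}\tau_0^\top(g_i-p_i)$. The moment bounds in (b) hold uniformly in $n$, so (S.3), its normal limit and (S.4) remain valid. Uniformly in $i$, we have $\sigma_i^2=\sigma^2+O(1/n)$ and $\delta_i=O(n^{-1/2})$. Both $\Omega_n$ and $n\,\mathrm{se}_v^2$ therefore tend to $\sigma^2v^\top\Gamma^{-1}v$. Since $\sqrt n\,\hat c\,v^\top\tau\to c^*v^\top\tau_0$, the limit of the statistic is $\mathcal N(c^*\gamma,1)$.

The regression on the true classes is a correctly specified homoskedastic linear model. Its within-stratum regressor covariance tends to $\Gamma$, so the same calculation, with errors $\varepsilon_i$ and factor one, gives the limit $\mathcal N(\gamma,1)$. $\square$
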